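\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\GS}{\mathrm{GS}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\sph}{\mathrm{sp}}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\title{A Short Proof That Near-Ground States of Spherical Spin Glasses\\ Have No Hessian Outliers}
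\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Sellke proved that in even spherical spin glasses, the top Hessian eigenvalue at every near-ground state lies near the upper edge of the bulk spectrum, and he expressed this edge through the zero-temperature Parisi minimizer.
We give a short proof that uses neither vector spin glasses nor the stationarity conditions for the minimizer.
It applies to all mixed $p$-spin models with exponentially decaying coefficients, even or not, and excludes outliers at both edges.
The main observation is that the tangential Hessian at a Gibbs sample is a log-concave, orthogonally invariant tilt of the GOE, and such a tilt cannot increase the exponential moments of the width of the spectrum.
\end{abstract}

\section{Introduction}

At every point of the sphere, the bulk of the Hessian spectrum of a spherical spin glass is close to a shifted semicircle.
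The bulk does not decide whether the Hamiltonian is uniformly concave around its highest points, since a single eigenvalue above it could create a flat direction.
Sellke \cite{Sel} excluded such eigenvalues for models with even interactions, and thereby characterized marginal stability of near-ground states in terms of the Parisi order parameter.
We show that the absence of outliers follows from rotational symmetry and the convexity of the log-partition function in the disorder.

We first recall the model and the variational formula needed to state the result.
Fix a mixture $\xi(q)=\sum_{p\ge1}\gamma_p^2q^p$ with $\gamma_p\geq 0$.
As in \cite{Sel}, \emph{all mixtures are assumed to be non-linear, with radius of convergence larger than $1$}.
Given independent tensors $G^{(p)}\in(\R^N)^{\otimes p}$ with i.i.d.\ standard Gaussian entries, let
\[
H_N(\sigma)=\sum_{p\ge1}\frac{\gamma_p}{N^{(p-1)/2}}\la G^{(p)},\sigma^{\otimes p}\ra .
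\]
We study $H_N$ on $\cS_N=\{\sigma\in\R^N:\|\sigma\|^2=N\}$, though the series converges on a slightly larger ball. Its covariance is
\begin{equation}\label{eq:cov}
\E H_N(\sigma)H_N(\tau)=N\xi(R(\sigma,\tau)),\qquad R(\sigma,\tau)=\la\sigma,\tau\ra/N .
\end{equation}
Let $\cK$ be the set of pairs $(\zeta,L)$ where $\zeta:[0,1)\to[0,\infty)$ is non-decreasing and right-continuous, and $\int_0^1\zeta<L<\infty$. Put
\[
\hat\zeta(q)=L-\int_0^q\zeta(s)\,\de s,
\qquad
\cQ(\zeta,L;\xi)=\frac12\left(\xi'(0)L+\int_0^1\Big(\xi''(q)\hat\zeta(q)+\frac1{\hat\zeta(q)}\Big)\de q\right).
\]

\begin{proposition}[{\cite[Theorem 1]{CS}}]\label{prop:parisi}
The ground state energy $\max_{\cS_N}H_N/N$ converges in probability to
\[
\GS(\xi)=\min_{(\zeta,L)\in\cK}\cQ(\zeta,L;\xi),
\]
and the minimizer is unique.
\end{proposition}

In \cite{CS} the linear term is a deterministic field of strength $h$. Taking $h=\gamma_1$ gives the form above, by rotational invariance and $\|G^{(1)}\|/\sqrt N\to1$.
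From now on $(\zeta,L)$ is the minimizer for $\xi$.

\subsection{Main Results}

The set of $\delta$-approximate ground states is
\[
A_\delta=\{\sigma\in\cS_N:H_N(\sigma)/N\ge\GS(\xi)-\delta\}.
\]
Define the constants
\[
b=\sqrt{\xi''(1)},\qquad
r=b^2\hat\zeta(1)+\hat\zeta(1)^{-1},\qquad
\lambda_\pm=\pm2b-r=-\hat\zeta(1)\big(b\mp\hat\zeta(1)^{-1}\big)^2 .
\]
We write $\lambda_1(M)\ge\lambda_2(M)\ge\cdots$ for the eigenvalues of a symmetric matrix $M$, and $\nabla^2_\sph H_N$ for the Riemannian Hessian, which has $N-1$ eigenvalues.
The phrase ``with probability $1-e^{-cN}$'' means with at least this probability for all large $N$, where $c>0$ may depend on all parameters other than $N$.

\begin{theorem}\label{thm:main}
For any mixture $\xi$ and any $\eps>0$ there is $\delta>0$ such that, with probability $1-e^{-cN}$, every $\sigma\in A_\delta$ satisfies
\begin{equation}\label{eq:gradient}
\|\nabla H_N(\sigma)-r\sigma\|\le\eps\sqrt N
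\end{equation}
and, for all $1\le j\le\delta N$,
\begin{equation}\label{eq:edges}
\big|\lambda_j\big(\nabla^2_\sph H_N(\sigma)\big)-\lambda_+\big|\le\eps,
\qquad
\big|\lambda_{N-j}\big(\nabla^2_\sph H_N(\sigma)\big)-\lambda_-\big|\le\eps .
\end{equation}
\end{theorem}

The main theorem of \cite{Sel}, Theorem 1.3 there, is the first bound in \eqref{eq:edges} for $j=1$ and even $\xi$.
The gradient formula \eqref{eq:gradient} and the case $j=\lfloor\delta N\rfloor$ are \cite[Proposition 1.2]{Sel}, which we also reprove.
Since $\lambda_+\le0$, with equality exactly when $\hat\zeta(1)=1/b$, the dichotomy of \cite[Corollary 1.4]{Sel} follows with no parity assumption.

\begin{corollary}
Let $\xi$ be any mixture.
If $\hat\zeta(1)=\xi''(1)^{-1/2}$ (called \emph{full RSB endpoint behavior} in \cite{Sel}), then for each $\eps>0$ there is $\delta>0$ such that, with probability $1-e^{-cN}$, the top $\lfloor\delta N\rfloor$ eigenvalues of $\nabla^2_\sph H_N$ lie in $[-\eps,\eps]$ throughout $A_\delta$.
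Otherwise there is $\delta>0$ such that, with probability $1-e^{-cN}$, we have $\lambda_1(\nabla^2_\sph H_N)\le\lambda_+/2<0$ throughout $A_\delta$.
\end{corollary}

Theorem~\ref{thm:main} rests on a non-asymptotic estimate that holds at every temperature.
Let $\mu_0$ be the uniform probability measure on $\cS_N$, and let $\de\mu_\beta=e^{\beta H_N}\de\mu_0/Z_{N,\beta}$ be the Gibbs measure.
Define the \emph{spectral width} of a symmetric matrix, and of the Hessian at $\sigma$, by
\[
\omega(M)=\lambda_{\max}(M)-\lambda_{\min}(M),\qquad w(\sigma)=\omega\big(\nabla^2_\sph H_N(\sigma)\big).
\]

\begin{proposition}\label{prop:gibbs}
For any mixture $\xi$ and all $N\ge3$, $\beta\ge0$ and $\eps>0$,
\[
\E\,\mu_\beta\big(\{\sigma:w(\sigma)>4b+\eps\}\big)\le\exp\Big(-\frac{N\eps^2}{8b^2}\Big).
\]
The same bound holds for the probability that $w>4b+\eps$ at every global maximizer of $H_N$ on $\cS_N$.
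\end{proposition}

\subsection{Connections to Interpolation and Kac--Rice Methods}

The proof in \cite{Sel} has two parts.
The first obtains \eqref{eq:gradient} by dilating the sphere.
It establishes compactness of the minimizers for the dilated mixtures, applies an envelope theorem, and then reduces the resulting integral to $r$ using the stationarity conditions and the structure of the support of $\zeta$.
We keep the idea of dilation, and replace these three steps by one trial order parameter.
(The way order parameters rescale under dilation also appears in \cite{SubFE}.)

The second part bounds $\lambda_1$ by the ground state energy of two replicas with overlap close to $1$.
That energy is estimated by inserting matrix-valued order parameters into the vector spin formula of Auffinger and Zhou \cite{AZ}, which is where evenness is needed.
The lower edge is not covered: the acknowledgements of \cite{Sel} report that an earlier argument for it failed because the relevant vector model is non-convex.
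Our argument involves only one replica, so convexity of the covariance plays no role.

For special mixtures, the Kac--Rice formula also gives the extreme Hessian eigenvalues at the ground state; see \cite{BSZ,XY} for results on $1$-RSB models.
Dembo and Subag \cite{DS} describe the landscape around a Gibbs sample in generic finite-RSB models, which yields weaker forms of Sellke's results for those models, as explained in \cite{Sel}.

\subsection{On Log-Concavity of the Disorder}

Conditionally on a Gibbs sample, Gaussian disorder has a strongly log-concave law.
Aronow and Lopatto \cite{AL} combined this fact with gauge symmetry and the Brascamp--Lieb inequality to prove quantitative Parisi formulas for the Sherrington--Kirkpatrick model.
Their method was extended to non-convex models by Boursier and Mourrat \cite{BM}; see also Chen, Ho and Issa \cite{CHI}.
We apply the same pairing of log-concavity with a transitive symmetry, here to the Hessian.

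The matrix inequality we need, Lemma~\ref{lem:correlation}, is a special case of a theorem of Harg\'e \cite{Har}: a log-concave tilt of a centered Gaussian measure, once recentered, is dominated by that measure in convex order.
Orthogonal invariance allows a direct proof in a few lines, which we give.
It follows the semigroup approach to Gaussian correlation inequalities that goes back to Pitt \cite{Pitt}.

\subsection{Proof Ideas}

The bulk already fills an interval of length $4b$ at every point of $\cS_N$.
Outliers on both sides are therefore excluded once we show $w\le4b+o(1)$.

By symmetry, a Gibbs sample may be placed at a fixed point $\sigma_0$ if the disorder is reweighted by $e^{\beta H_N(\sigma_0)}/Z_{N,\beta}$.
This weight is log-concave and invariant under orthogonal maps fixing $\sigma_0$, and both properties pass to the induced weight on the GOE part of the Hessian.
Such a weight may translate the spectrum, but among matrices of a given trace it favors those whose eigenvalues are closer together.
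This gives Proposition~\ref{prop:gibbs}.

To reach an arbitrary $\sigma\in A_\delta$ we add a weak Gaussian external field, which leaves $w$ unchanged.
Shifting the Gaussian vector by $\kappa\sigma$ pulls the maximizer close to $\sigma$.
The shift costs only a factor $e^{O(\kappa^2N)}$ in probability, which Proposition~\ref{prop:gibbs} absorbs when $\kappa$ is small.

Proposition~\ref{prop:parisi} is the only result on spin glasses that we use without proof.

\subsection{Technical Preliminaries}

Let $n=N-1$, and equip the space $\Sym_n$ of real symmetric matrices with the Frobenius inner product.
A function on $\Sym_n$ is \emph{invariant} if it is unchanged by orthogonal conjugation.
The width $\omega$ is an invariant seminorm, is $\sqrt2$-Lipschitz, and satisfies $\omega(M+xI)=\omega(M)$ for all $x\in\R$.

Let $W(\sigma)\in\Sym_n$ be the restriction of the Euclidean Hessian $\nabla^2H_N(\sigma)$ to $\sigma^\perp$, in any orthonormal basis. Then
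\begin{equation}\label{eq:hessian}
\nabla^2_\sph H_N(\sigma)=W(\sigma)-\partial_\rad H_N(\sigma)\,I,
\qquad
\partial_\rad H_N(\sigma)=\la\sigma,\nabla H_N(\sigma)\ra/N,
\end{equation}
so $w(\sigma)=\omega(W(\sigma))$.
Differentiating \eqref{eq:cov} shows that for fixed $\sigma$, the matrix $W=W(\sigma)$ is $b\sqrt{2/N}$ times a standard Gaussian vector in $\Sym_n$.
In other words it is a GOE matrix, and by Wigner's theorem its expected spectral measure tends to the semicircle law on $[-2b,2b]$.
Moreover, for $t\in\R$ and $K$-Lipschitz $f$,
\begin{equation}\label{eq:goe}
\E\,\omega(W)=2\,\E\lambda_1(W)\le4b,
\qquad
\E e^{t(f(W)-\E f(W))}\le e^{b^2K^2t^2/N}.
\end{equation}
The first bound is the Sudakov--Fernique comparison of $\la v,Wv\ra$ with $2b\la g,v\ra/\sqrt N$ over unit vectors $v$, where $g$ is standard Gaussian. The second is Gaussian concentration. See \cite{DSz} for both.
We will also use Pr\'ekopa's theorem \cite{Pre}: if $f(x,y)$ is log-concave on $\R^k\times\R^m$, then $\int f(x,y)\,\de y$ is log-concave in $x$.

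The next two lemmas are standard (compare \cite[Corollary C.2]{BSZ} and \cite[Lemma 1.3]{SubGS}), and we include their proofs for completeness.

\begin{lemma}\label{lem:smooth}
There are $\rho>1$ and $C>0$, depending only on $\xi$, such that the following event $K_N$ has probability $1-e^{-cN}$:
\begin{align}
\|\nabla^kH_N(x)\|_\op&\le CN^{1-k/2}
&&\text{for all }\|x\|\le\rho\sqrt N\text{ and }1\le k\le3,\label{eq:smooth}\\
|\lambda_j(W(\sigma))-\lambda_j(W(\tau))|&\le C\|\sigma-\tau\|/\sqrt N
&&\text{for all }\sigma,\tau\in\cS_N\text{ and }1\le j\le n.\label{eq:lipschitz}
\end{align}
Here the operator norm of a tensor is its maximum over tensor products of unit vectors.
\end{lemma}

\begin{proof}
Sudakov--Fernique comparison of $\la G^{(p)},v_1\otimes\dots\otimes v_p\ra$ with $\sum_i\la g_i,v_i\ra$ gives $\E\|G^{(p)}\|_\op\le p\sqrt N$. By concentration,
\begin{equation}\label{eq:tensor}
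\mathbb P\big(\|G^{(p)}\|_\op>2p\sqrt N\big)\le e^{-p^2N/2}.
\end{equation}
Take $\rho>1$ with $\rho^2$ below the radius of convergence of $\xi$.
A union bound over $p$ and termwise differentiation give \eqref{eq:smooth} with constant $2\sum_p\gamma_pp^4\rho^p<\infty$.

Let $O$ be a planar rotation taking $\sigma$ to $\tau$, with $\|O-I\|_\op=\|\sigma-\tau\|/\sqrt N$.
The restriction of $O^\top\nabla^2H_N(\tau)O$ to $\sigma^\perp$ has the same spectrum as $W(\tau)$, and by \eqref{eq:smooth} it is within $3C\|\sigma-\tau\|/\sqrt N$ of $W(\sigma)$ in operator norm.
Weyl's inequality gives \eqref{eq:lipschitz} after enlarging $C$.
\end{proof}

\begin{lemma}\label{lem:bulk}
For any $\eps>0$ there is $a>0$ such that, with probability $1-e^{-cN}$, for all $\sigma\in\cS_N$ and $1\le j\le aN$,
\[
\lambda_j(W(\sigma))\ge2b-\eps,\qquad\lambda_{N-j}(W(\sigma))\le-2b+\eps .
\]
\end{lemma}

\begin{proof}
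Let $\chi(x)=\min\{1,(x-2b+\eps/2)_+\}$.
By Wigner's theorem $\E\Tr\chi(W)/N$ has a positive limit, which we call $2a$.
The function $\Tr\chi$ is $\sqrt N$-Lipschitz by the Hoffman--Wielandt inequality.
So by \eqref{eq:goe}, for each fixed $\sigma$ the matrix $W(\sigma)$ has at least $aN$ eigenvalues above $2b-\eps/2$, except with probability $e^{-cN^2}$.
Take a union bound over an $\frac{\eps\sqrt N}{2C}$-net of $\cS_N$ of size $e^{O(N)}$, and apply \eqref{eq:lipschitz}.
This proves the first inequality. The second is the first for $-H_N$.
\end{proof}

\section{Proofs of Main Results}

Subsection~\ref{sec:radial} locates the center of the spectrum by proving \eqref{eq:gradient}.
Subsection~\ref{sec:gibbs} proves Proposition~\ref{prop:gibbs}, and Subsection~\ref{sec:transfer} extends it to $A_\delta$ and deduces \eqref{eq:edges}.
Throughout, we use that the convergence in Proposition~\ref{prop:parisi} has exponentially small error probabilities, by Gaussian concentration.

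\subsection{Radial Derivative from a Trial Order Parameter}\label{sec:radial}

By \eqref{eq:cov}, for $u$ near $1$ the Hamiltonian $\sigma\mapsto H_N(\sqrt u\,\sigma)$ has mixture $\xi_u(q)=\xi(uq)$.
We only need an upper bound on its ground state energy, valid on both sides of $u=1$.

\begin{lemma}\label{lem:trial}
As $u\to1$, we have $\GS(\xi_u)\le\GS(\xi)+\frac r2(u-1)+o(|u-1|)$.
\end{lemma}

\begin{proof}
Let $h=|u-1|>0$. Since $\zeta$ could be unbounded, we freeze it at $1-h$ and set
\[
\varphi(q)=L-\int_0^q\zeta(\min\{s,1-h\})\,\de s,\qquad0\le q\le1+h .
\]
Then $\varphi=\hat\zeta$ on $[0,1-h]$.
Also $h\zeta(1-h)\le\int_{1-h}^1\zeta\to0$, so $\varphi=\hat\zeta(1)+o(1)$ uniformly on $[1-h,1+h]$.
In particular $\varphi>0$ for small $h$.
The pair $\zeta_u(q)=\zeta(\min\{uq,1-h\})$, $L_u=L/u$ has $\hat\zeta_u(q)=\varphi(uq)/u$, and hence lies in $\cK$.
Changing variables,
\[
2\,\GS(\xi_u)\le2\cQ(\zeta_u,L_u;\xi_u)=\xi'(0)L+\int_0^u\Big(\xi''\varphi+\frac1\varphi\Big).
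\]
Subtracting $2\,\GS(\xi)=2\cQ(\zeta,L;\xi)$ leaves
\[
2\,\GS(\xi_u)-2\,\GS(\xi)\le\int_{1-h}^u\Big(\xi''\varphi+\frac1\varphi\Big)-\int_{1-h}^1\Big(\xi''\hat\zeta+\frac1{\hat\zeta}\Big).
\]
Both integrands equal $r+o(1)$ uniformly, so the right side is $r(u-1)+o(h)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Eq.~\eqref{eq:gradient}]
Take $\eta>0$ small depending on $(\xi,\eps)$, and let $\delta\le\eta^2$.
By Lemma~\ref{lem:trial} with $u=(1\pm\eta)^2$, with probability $1-e^{-cN}$ the event $K_N$ holds and
\[
\max_{\sigma\in\cS_N}\frac{H_N((1\pm\eta)\sigma)}N\le\GS(\xi)\pm r\eta+\frac{\eps\eta}2,
\qquad
\max_{\sigma\in\cS_N}\frac{H_N(\sigma)}N\le\GS(\xi)+\eta^2 .
\]
For $\sigma\in A_\delta$, Taylor's theorem and \eqref{eq:smooth} give
\[
H_N((1\pm\eta)\sigma)/N\ge\GS(\xi)\pm\eta\,\partial_\rad H_N(\sigma)-(C+1)\eta^2 .
\]
Using both signs, $|\partial_\rad H_N(\sigma)-r|\le\eps/2+(C+1)\eta$.

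Let $v$ be the projection of $\nabla H_N(\sigma)$ onto $\sigma^\perp$.
Moving from $\sigma$ by an angle $\eta$ along the great circle in direction $v$ raises $H_N/N$ by at least $\eta\|v\|/\sqrt N-C\eta^2$.
This gain is at most $2\eta^2$, so $\|v\|\le(C+2)\eta\sqrt N$.
The two bounds give \eqref{eq:gradient} once $(2C+3)\eta\le\eps/2$.
\end{proof}

\subsection{Spectral Width at Gibbs Samples}\label{sec:gibbs}

\begin{lemma}\label{lem:correlation}
Let $W\in\Sym_n$ be a GOE matrix.
Let $U,V:\Sym_n\to\R$ be convex, Lipschitz and invariant, and suppose $U(M+xI)=U(M)$ for all $M\in\Sym_n$ and $x\in\R$. Then
\[
\E e^{U(W)-V(W)}\le\E e^{U(W)}\cdot\E e^{-V(W)} .
\]
\end{lemma}

\begin{proof}
Rescale so that $W$ is standard Gaussian in $\Sym_n$. For $t>0$ let
\[
\phi_t(M)=\E\exp U\big(e^{-t}M+\sqrt{1-e^{-2t}}\,W\big).
\]
This function is smooth. Like $e^U$, it is convex, invariant, and constant in the direction $I$.
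The functions $e^U$ and $e^{-V}$ are locally Lipschitz with gradients of at most exponential growth, so the Ornstein--Uhlenbeck covariance identity applies:
\[
\Cov\big(e^{U(W)},e^{-V(W)}\big)=-\int_0^\infty\E\big[e^{-V(W)}\la\nabla\phi_t(W),\nabla V(W)\ra\big]\,\de t .
\]
Almost every $M$ has simple spectrum and is a point of differentiability of $V$.
It suffices to show $\la\nabla\phi_t(M),\nabla V(M)\ra\ge0$ for such $M$, and by invariance we may take $M=\diag(m_1,\dots,m_n)$ with $m_1>\dots>m_n$.

Conjugation by diagonal sign matrices fixes $M$, hence fixes both gradients.
They are therefore diagonal, say $\nabla\phi_t(M)=\diag(x_i)$ and $\nabla V(M)=\diag(y_i)$.
If $M'$ is obtained from $M$ by exchanging $m_i$ and $m_j$, then invariance and convexity give
\[
0=V(M')-V(M)\ge\la\nabla V(M),M'-M\ra=-(y_i-y_j)(m_i-m_j).
\]
Thus $y_1\ge\dots\ge y_n$, and likewise $x_1\ge\dots\ge x_n$.
Finally $\sum_ix_i=\la\nabla\phi_t(M),I\ra=0$, so
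\[
n\sum_ix_iy_i=\sum_{i<j}(x_i-x_j)(y_i-y_j)\ge0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gibbs}]
Suppose first that $\xi$ is a polynomial. Fix $\sigma_0\in\cS_N$ and let $W=W(\sigma_0)$.
This matrix is linear in the finitely many Gaussian coefficients of $H_N$.
By Gaussian regression we can therefore write $H_N=H_{W,X}$, where $X$ is a finite-dimensional standard Gaussian vector independent of $W$, and the polynomial $H_{M,x}$ depends linearly on $(M,x)$. Define
\[
F(M,x)=\log\int e^{\beta(H_{M,x}(\sigma)-H_{M,x}(\sigma_0))}\,\de\mu_0(\sigma),
\qquad
V(M)=-\log\E e^{-F(M,X)},
\]
so that
\begin{equation}\label{eq:tilt}
e^{-V(W)}=\E\big[e^{\beta H_N(\sigma_0)}/Z_{N,\beta}\,\big|\,W\big].
\end{equation}
The function $F$ is jointly convex by H\"older's inequality, so $V$ is convex by Pr\'ekopa's theorem.
Since $\cS_N$ is compact, $F$ is Lipschitz, and hence so is $V$; the Lipschitz constant plays no role.
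Composing $H_N$ with an orthogonal map fixing $\sigma_0$ preserves its law and the ratio $e^{\beta H_N(\sigma_0)}/Z_{N,\beta}$, and conjugates $W$ by the corresponding element of $O(n)$.
So by \eqref{eq:tilt} and continuity, $V$ is invariant.

Let $t\ge0$. By rotational symmetry, $\E[e^{tw(\sigma)}e^{\beta H_N(\sigma)}/Z_{N,\beta}]$ does not depend on $\sigma$.
Integrating it against $\mu_0$ and using \eqref{eq:tilt},
\[
\E\int e^{tw}\,\de\mu_\beta=\E e^{t\omega(W)-V(W)} .
\]
The case $t=0$ shows $\E e^{-V(W)}=1$. Lemma~\ref{lem:correlation} with $U=t\omega$, followed by \eqref{eq:goe}, now gives
\begin{equation}\label{eq:laplace}
\E\int e^{tw}\,\de\mu_\beta\le\exp\big(4bt+2b^2t^2/N\big).
\end{equation}

For general $\xi$, truncate $H_N$ at degree $P$, which can only decrease $b$.
By \eqref{eq:tensor} and the Borel--Cantelli lemma, as $P\to\infty$ with $N$ fixed, the truncations and their first two derivatives almost surely converge uniformly on $\cS_N$.
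So \eqref{eq:laplace} holds for $\xi$ by Fatou's lemma.
Markov's inequality with $t=N\eps/(4b^2)$ proves the first claim.

If the open set $\{w>4b+\eps\}$ contains every maximizer of $H_N$, then its $\mu_\beta$-measure tends to $1$ as $\beta\to\infty$.
The second claim thus follows from the first by Fatou's lemma.
\end{proof}

\subsection{No Outliers at Approximate Ground States}\label{sec:transfer}

\begin{proposition}\label{prop:width}
For any $\eps>0$ there is $\delta>0$ such that, with probability $1-e^{-cN}$, we have $w(\sigma)\le4b+2\eps$ for all $\sigma\in A_\delta$.
\end{proposition}

\begin{proof}
Let $\kappa=\eps/(4b)$. With $C$ from Lemma~\ref{lem:smooth}, choose $s>0$ so small that $2C\sqrt{2(L+1)s/\kappa}\le\eps$, and set $\delta=s^2$.
For $y\in\R^N$ let
\[
H^y(\sigma)=H_N(\sigma)+s\la y,\sigma\ra .
\]
A linear term does not change $W(\sigma)$, so every $H^y$ has the same width function $w$.
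Consider the following subsets of $\R^N$, which depend on $H_N$ and are respectively open and closed:
\begin{align*}
B&=\{y:\ w>4b+\eps\text{ at every maximizer of }H^y\text{ on }\cS_N\},\\
D&=\{y:\ \textstyle\max_{\cS_N}H^y/N\le\GS(\xi)+s^2L\}.
\end{align*}
Let $\nu$ be the standard Gaussian measure on $\R^N$.
If $y\sim\nu$ is independent of $H_N$, then $H^y$ is a spherical spin glass with mixture $\tilde\xi(q)=\xi(q)+s^2q$.
Since $\tilde\xi''(1)=b^2$, Proposition~\ref{prop:gibbs} gives $\E\nu(B)\le e^{-2\kappa^2N}$.
Since
\[
\GS(\tilde\xi)\le\cQ(\zeta,L;\tilde\xi)=\GS(\xi)+s^2L/2,
\]
we also have $\E\nu(D^c)\le e^{-cN}$.
By Markov's inequality, with probability $1-e^{-cN}$ the event $K_N$ holds and
\[
\nu(B)<e^{-\kappa^2N}/16,\qquad\nu(D^c)\le1/4 .
\]

Fix such an $H_N$, and let $\sigma\in A_\delta$ be arbitrary. By the Cauchy--Schwarz inequality,
\[
\nu(\{y:y+\kappa\sigma\in B\})=\int_Be^{\kappa\la\sigma,y\ra-\kappa^2N/2}\,\de\nu(y)\le e^{\kappa^2N/2}\,\nu(B)^{1/2}<1/4 .
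\]
The half-space $\{y:\la y,\sigma\ra\ge0\}$ has measure $1/2$, so it contains some $y\in D$ with $y+\kappa\sigma\notin B$.
Then $H^{y+\kappa\sigma}$ has a maximizer $\tau$ with $w(\tau)\le4b+\eps$. Comparing its values at $\sigma$ and $\tau$,
\[
\GS(\xi)-s^2+s\kappa
\le\frac{H^{y+\kappa\sigma}(\sigma)}N
\le\frac{H^{y+\kappa\sigma}(\tau)}N
\le\GS(\xi)+s^2L+s\kappa R(\sigma,\tau).
\]
Hence $\|\sigma-\tau\|^2/N=2(1-R(\sigma,\tau))\le2(L+1)s/\kappa$.
By \eqref{eq:lipschitz} and the choice of $s$, we conclude that $w(\sigma)\le w(\tau)+\eps\le4b+2\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Eq.~\eqref{eq:edges}]
Let $a$ be as in Lemma~\ref{lem:bulk}, and take $\delta\le a$ small enough for \eqref{eq:gradient} and Proposition~\ref{prop:width}.
With probability $1-e^{-cN}$ all three conclusions hold.
Then for $\sigma\in A_\delta$ and $1\le j\le\delta N$,
\[
2b-\eps\le\lambda_j(W(\sigma))\le\lambda_1(W(\sigma))=\lambda_{N-1}(W(\sigma))+w(\sigma)\le2b+3\eps,
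\]
and in the same way $-2b-3\eps\le\lambda_{N-j}(W(\sigma))\le-2b+\eps$.
Moreover \eqref{eq:gradient} implies $|\partial_\rad H_N(\sigma)-r|\le\eps$.
In view of \eqref{eq:hessian}, this proves \eqref{eq:edges} with $4\eps$ in place of $\eps$, which suffices since $\eps$ was arbitrary.
\end{proof}

\end{document}
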